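\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,stmaryrd}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\T}{\mathscr{T}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\V}{\mathbb{V}(\T)}
\newcommand{\Uad}{\mathbb{U}_{ad}}
\newcommand{\yT}{\bar y_{\T}}
\newcommand{\pT}{\bar p_{\T}}
\newcommand{\uT}{\bar u_{\T}}
\newcommand{\fp}{\bar{\mathfrak p}}
\newcommand{\CM}{C_{\mathsf M}}

\title{A short proof of a posteriori reliability for a\\
semilinear optimal control problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the global reliability theorem of Allendes, Fuica,
Ot\'arola, and Quero for box--constrained optimal control of a monotone
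semilinear elliptic equation on a two or three dimensional Lipschitz polytope.
As in that theorem, the optimal control satisfies a second order sufficient
condition, the second derivative of the reduced cost is Lipschitz on bounded
sets, and the discrete adjoint state lies within an explicit maximum--norm
distance of the exact one. The proof consists of a pointwise inequality for the
control and a comparison lemma for the state and the adjoint state. It requires
no maximum--norm bound on the discrete state. The same two lemmas show that
closeness of the adjoint states may instead be assumed in $L^2$, with a
different threshold.
\end{abstract}

\section{Introduction}

The subject of this note is the reliability of a residual error estimator for a
semilinear optimal control problem. Let $\Omega\subset\mathbb{R}^d$,
$d\in\{2,3\}$, be a bounded Lipschitz polytope, convex or not. Fix $\nu>0$,
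$y_\Omega\in L^2(\Omega)$, and real numbers $\mathtt a<\mathtt b$. The problem
is to minimize
\begin{equation}\label{eq:cost}
J(y,u):=\frac12\|y-y_\Omega\|_{L^2(\Omega)}^2+\frac\nu2\|u\|_{L^2(\Omega)}^2
\end{equation}
subject to the state equation
\begin{equation}\label{eq:pde}
-\Delta y+a(\cdot,y)=u\ \text{ in }\Omega,\qquad y=0\ \text{ on }\partial\Omega,
\end{equation}
and the control constraints
\begin{equation}\label{eq:box}
u\in\Uad:=\{v\in L^2(\Omega):\mathtt a\le v\le\mathtt b\text{ a.e.\ in }\Omega\}.
\end{equation}
The function $a$ is nondecreasing and of class $C^2$ in $y$, and may grow
arbitrarily fast; see section~\ref{sec:assumptions}.

For the a priori error analysis of \eqref{eq:cost}--\eqref{eq:box} we refer to
\cite{ACT,CM}. A posteriori estimates for linear state equations were obtained
in \cite{LY1,HHIK}, and were later cast as relations between error and residual
in \cite{KRS,GKVW}. For semilinear equations, Liu and Yan \cite{LY2} proved an
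upper bound by assuming a strong monotonicity inequality for the derivative of
the reduced cost. Allendes, Fuica, Ot\'arola, and Quero \cite{AFOQ} derived such
an inequality from the second order sufficient condition, provided that the
discrete adjoint state is close to the exact one in $L^\infty(\Omega)$. This led
to their main result, the global reliability of an estimator with three
contributions \cite[Theorem~9]{AFOQ}. (Theorem numbers and comments on
\cite{AFOQ} refer to the arXiv version of November 2019.)

The proof in \cite{AFOQ} places a direction in a critical cone by a case
analysis. It then introduces four auxiliary boundary value problems and connects
their solutions to the exact and discrete ones through six energy estimates.
Later work on related problems also proceeds through auxiliary solutions
\cite{FO,WWZ,FJ}. The argument in \cite{AFOQ} uses the Lipschitz constant of
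$\partial a/\partial y$ on the range of the discrete state $\yT$. As written, it
therefore gives a constant that depends on $\|\yT\|_{L^\infty(\Omega)}$, for
which no mesh--independent bound is provided. The lack of such a bound is noted
in \cite[Remark~4.2]{FJ}, where it leads to an extra assumption on the
nonlinearity.

We prove \cite[Theorem~9]{AFOQ}, under its hypotheses, from two short lemmas.
\begin{itemize}
\item Lemma~\ref{lem:control} treats the control. The single pointwise
inequality \eqref{eq:key} gives membership in the cone, the smallness needed to
perturb the second derivative, and the final error bound. There is no case
analysis.
\item Lemma~\ref{lem:compare} compares the discrete solution directly with the
state and adjoint state of an \emph{arbitrary} admissible control. This removes
the intermediate problems with discrete data, and the six energy estimates
become one for each equation. A cut--off in the test function keeps
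$\|\yT\|_{L^\infty(\Omega)}$ out of the constant.
\end{itemize}

The estimator, the projected control $\tilde u$, and the idea of applying the
second order condition and the mean value theorem in the direction
$\tilde u-\bar u$ are taken from \cite{AFOQ}. Working directly with residuals
follows the linear theory \cite{V,KRS,GKVW}. Inequality \eqref{eq:key} is the
usual comparison of two projections, with a term retained that is normally
discarded. Cut--offs that vanish where a potential is large are familiar from
capacity arguments such as those of \cite{CiMu}, and ours is estimated by the
classical Caccioppoli identity. We have not seen this test function used for
the present purpose. The efficiency estimates of \cite[section~6]{AFOQ} are
separate results, which we neither use nor reprove.

Section~\ref{sec:notation} fixes notation and assumptions, and
section~\ref{sec:semilinear} recalls two textbook estimates.
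Section~\ref{sec:ocp} contains the optimality conditions, the discretization,
and the first lemma. The second lemma and the theorem are proved in
section~\ref{sec:reliability}. Section~\ref{sec:extension} gives an extension.

\section{Notation and assumptions}\label{sec:notation}

\subsection{Notation}
We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the inner product and norm of
$L^2(\Omega)$, and $\|\cdot\|_r$ for the norm of $L^r(\Omega)$. The constant
hidden in $\lesssim$ depends only on the data $\Omega$, $a$, $y_\Omega$, $\nu$,
$\mathtt a$, $\mathtt b$, on the shape regularity of the meshes, and, as in
\cite{AFOQ}, on the constant $\mu$ in \eqref{eq:ssc}. We use without comment
that $\|v\|+\|v\|_4\lesssim\|\nabla v\|$ for $v\in H_0^1(\Omega)$.

\subsection{Assumptions}\label{sec:assumptions}
Denote by $a_y$ and $a_{yy}$ the derivatives of $a$ in its second variable. The
following assumptions of \cite{AFOQ} are in force throughout.
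\begin{enumerate}
\item[(A.1)] The function $a(x,y)$ is measurable in $x\in\Omega$ and $C^2$ in
$y\in\mathbb R$, and $a(\cdot,0)\in L^2(\Omega)$.
\item[(A.2)] $a_y\ge0$.
\item[(A.3)] For each $R>0$ there is $L_R$ with
$|a_y(x,y)|+|a_{yy}(x,y)|\le L_R$ for a.e.\ $x$ and all $|y|\le R$.
\end{enumerate}

\section{Semilinear problem}\label{sec:semilinear}

\subsection{Weak formulation}
The following result is classical; see \cite[section~2]{CM} and, for
Stampacchia's maximum--norm estimate, \cite[Chapter~II, Appendix~B]{KS}.

\begin{theorem}[well--posedness]\label{thm:wp}
Let $b$ satisfy \textnormal{(A.1)--(A.3)} and let $f\in L^2(\Omega)$. There is a
unique $z\in H_0^1(\Omega)\cap L^\infty(\Omega)$ with
$(\nabla z,\nabla v)+(b(\cdot,z),v)=(f,v)$ for all $v\in H_0^1(\Omega)$. It
satisfies $\|z\|_\infty\le C_\Omega\|f-b(\cdot,0)\|$, where $C_\Omega$ depends
only on $\Omega$.
\end{theorem}

\subsection{Finite element discretization}
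Let $\T$ belong to a shape regular family of conforming simplicial meshes of
$\bar\Omega$, and let $h_T:=\operatorname{diam}T$. Let $\V\subset H_0^1(\Omega)$
be the space of continuous piecewise linear functions on $\T$ that vanish on
$\partial\Omega$. For $z\in\V$ and $g\in L^2(\Omega)$, set
\[
\E(z,g)^2:=\sum_{T\in\T}\Big(h_T^2\|g\|_{L^2(T)}^2
+h_T\|\llbracket\nabla z\cdot\mathbf n\rrbracket\|_{L^2(\partial T\setminus\partial\Omega)}^2\Big),
\]
where $\llbracket\nabla z\cdot\mathbf n\rrbracket$ is the sum of the two outward
normal derivatives of $z$ on an interior side. The only finite element estimate
that we need is the standard one for the Poisson equation \cite[Chapter~1]{V}.

\begin{lemma}[residual bound]\label{lem:residual}
If the functional $R(v):=(g,v)-(\nabla z,\nabla v)$ vanishes on $\V$, then
$|R(v)|\lesssim\E(z,g)\|\nabla v\|$ for all $v\in H_0^1(\Omega)$.
\end{lemma}

\begin{proof}
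Let $\phi:=v-I_\T v$, with $I_\T v\in\V$ the Cl\'ement interpolant. Integration
by parts on each element gives
$R(v)=R(\phi)=(g,\phi)-\sum_S\int_S\llbracket\nabla z\cdot\mathbf n\rrbracket\phi$,
where $S$ runs over the interior sides. Now use the Cauchy--Schwarz inequality
and the interpolation estimate
$\sum_T\big(h_T^{-2}\|\phi\|_{L^2(T)}^2+h_T^{-1}\|\phi\|_{L^2(\partial T)}^2\big)
\lesssim\|\nabla v\|^2$.
\end{proof}

\section{A semilinear optimal control problem}\label{sec:ocp}

\subsection{First order necessary optimality conditions}
The state $y_u$ and the adjoint state $p_u$ of a control $u\in L^2(\Omega)$ are
the solutions in $H_0^1(\Omega)\cap L^\infty(\Omega)$ of
\begin{align}
(\nabla y_u,\nabla v)+(a(\cdot,y_u),v)&=(u,v)
&&\forall v\in H_0^1(\Omega),\label{eq:state}\\
(\nabla p_u,\nabla w)+(a_y(\cdot,y_u)p_u,w)&=(y_u-y_\Omega,w)
&&\forall w\in H_0^1(\Omega).\label{eq:adjoint}
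\end{align}
Theorem~\ref{thm:wp}, applied to each equation in turn, gives a constant $K$,
depending only on the data, such that
\begin{equation}\label{eq:K}
\|y_u\|_\infty\le K,\qquad\|p_u\|_\infty\le K\qquad\forall u\in\Uad.
\end{equation}

We recall the standard first order theory \cite{CM}, \cite[Chapter~4]{T}. The
reduced cost $j(u):=J(y_u,u)$ is of class $C^2$ on $L^2(\Omega)$. (The implicit
function theorem applies because $y\mapsto a(\cdot,y)$ is $C^2$ from
$L^\infty(\Omega)$ to $L^2(\Omega)$, by dominated convergence.) Its derivative is
\begin{equation}\label{eq:gradient}
j'(u)v=(p_u+\nu u,v).
\end{equation}
Let $\bar u$ be a local minimizer of $j$ on $\Uad$, and put
$\bar y:=y_{\bar u}$, $\bar p:=p_{\bar u}$, and $\fp:=\bar p+\nu\bar u$. Then
\begin{equation}\label{eq:projection}
\bar u=\Pi(-\bar p/\nu)\ \text{ a.e.\ in }\Omega,\qquad
\Pi(s):=\min\{\mathtt b,\max\{s,\mathtt a\}\}.
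\end{equation}

\subsection{Second order sufficient optimality condition}
The statement of \cite[Theorem~9]{AFOQ} involves three constants $\mu$, $\tau$,
and $\CM$, which we now introduce. For $\tau\ge0$, let $C_{\bar u}^\tau$ be the
cone of all $v\in L^2(\Omega)$ such that, almost everywhere,
\[
v\ge0\text{ where }\bar u=\mathtt a,\qquad
v\le0\text{ where }\bar u=\mathtt b,\qquad
v=0\text{ where }|\fp|>\tau.
\]
The second order sufficient condition asks for $\mu,\tau>0$ with
\begin{equation}\label{eq:ssc}
j''(\bar u)v^2\ge\mu\|v\|^2\qquad\forall v\in C_{\bar u}^\tau.
\end{equation}
It is equivalent to $j''(\bar u)v^2>0$ on $C_{\bar u}^0\setminus\{0\}$
\cite[Theorem~25]{CM}.

Fix $\mathsf M\ge\max\{|\mathtt a|,|\mathtt b|,\mathtt b-\mathtt a\}$; see also
Remark~\ref{rem:M}. The constant $\CM>0$ is such that, for
$u,h,v\in L^\infty(\Omega)$ with $\|u\|_\infty,\|h\|_\infty\le\mathsf M$,
\begin{equation}\label{eq:lip}
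|j''(u+h)v^2-j''(u)v^2|\le\CM\|h\|_\infty\|v\|^2.
\end{equation}
Such a constant exists when $a_{yy}$ is locally Lipschitz in $y$, uniformly in
$x$ \cite[Lemma~4.26]{T}. Since the hypothesis of \cite[Theorem~9]{AFOQ} is
formulated in terms of $\CM$, we list \eqref{eq:lip} among our hypotheses. Set
\begin{equation}\label{eq:delta}
\delta:=\min\{\nu\mu(2\CM)^{-1},\tau\}.
\end{equation}

\subsection{Finite element discretization}
The scheme of \cite{AFOQ} minimizes $J$ over piecewise constant controls in
$\Uad$ and states in $\V$, subject to the Galerkin form of \eqref{eq:state}. A
local minimizer $\uT$ has a state and an adjoint state $\yT,\pT\in\V$, which solve
\begin{align}
(\nabla\yT,\nabla v)+(a(\cdot,\yT),v)&=(\uT,v)
&&\forall v\in\V,\label{eq:dstate}\\
(\nabla\pT,\nabla w)+(a_y(\cdot,\yT)\pT,w)&=(\yT-y_\Omega,w)
&&\forall w\in\V.\label{eq:dadjoint}
\end{align}
These two equations are all that we use about the discrete solution. The next
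lemma will be applied with $q=\pT$.

\begin{lemma}[estimate for projected controls]\label{lem:control}
Let $\bar u$ be a local minimizer, and assume \eqref{eq:ssc} and \eqref{eq:lip}.
If $\|\bar p-q\|_\infty\le\delta$ and $u:=\Pi(-q/\nu)$, then
\[
\|u-\bar u\|\le\frac2\mu\|p_u-q\|.
\]
\end{lemma}

\begin{proof}
Put $v:=u-\bar u$. The scalar inequality $(\Pi(s)-s)(t-\Pi(s))\ge0$, valid for
$t\in[\mathtt a,\mathtt b]$, gives $\fp v\ge0$ and $(q+\nu u)v\le0$ a.e. Since
$q+\nu u=\fp+\nu v-(\bar p-q)$, we obtain
\begin{equation}\label{eq:key}
|\fp|\,|v|+\nu v^2\le(\bar p-q)v\qquad\text{a.e.\ in }\Omega.
\end{equation}
Thus $|\fp|+\nu|v|\le\delta$ wherever $v\ne0$. As $u\in\Uad$, this shows both
that $v\in C_{\bar u}^\tau$ and that $\CM\|v\|_\infty\le\mu/2$. By the mean value
theorem, $(j'(u)-j'(\bar u))v=j''(\bar u+\theta v)v^2$ for some
$\theta\in(0,1)$. Using \eqref{eq:ssc} and \eqref{eq:lip}, then
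\eqref{eq:gradient}, and then \eqref{eq:key}, we find
\[
\frac\mu2\|v\|^2\le j''(\bar u+\theta v)v^2
=(p_u-\bar p,v)+\nu\|v\|^2\le(p_u-q,v)\le\|p_u-q\|\,\|v\|.\qedhere
\]
\end{proof}

\section{A posteriori error analysis: Reliability estimates}\label{sec:reliability}

Let $\tilde u:=\Pi(-\pT/\nu)$. The estimator of \cite{AFOQ} is defined by
$\E_{ocp}^2:=\E_{st}^2+\E_{ad}^2+\E_{ct}^2$, where
\begin{gather*}
\E_{st}:=\E\big(\yT,\ \uT-a(\cdot,\yT)\big),\qquad
\E_{ad}:=\E\big(\pT,\ \yT-y_\Omega-a_y(\cdot,\yT)\pT\big),\\
\E_{ct}:=\|\tilde u-\uT\|.
\end{gather*}

\begin{lemma}[comparison with an arbitrary control]\label{lem:compare}
Let $(\yT,\pT,\uT)\in\V\times\V\times\Uad$ satisfy
\eqref{eq:dstate}--\eqref{eq:dadjoint}. Then, for every $u\in\Uad$,
\[
\|\nabla(y_u-\yT)\|+\|\nabla(p_u-\pT)\|\lesssim\|u-\uT\|+\E_{st}+\E_{ad}.
\]
\end{lemma}

\begin{proof}
Write $y:=y_u$, $p:=p_u$, $e:=y-\yT$, $c:=a_y(\cdot,y)$, and
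$c_\T:=a_y(\cdot,\yT)$. Let $R_{st}$ and $R_{ad}$ be the functionals of
Lemma~\ref{lem:residual} for the pairs $(z,g)$ that define $\E_{st}$ and
$\E_{ad}$. They vanish on $\V$ by \eqref{eq:dstate}--\eqref{eq:dadjoint}, so that
lemma applies. By \eqref{eq:state}--\eqref{eq:adjoint}, for all
$v,w\in H_0^1(\Omega)$,
\begin{align}
(\nabla e,\nabla v)+(a(\cdot,y)-a(\cdot,\yT),v)
&=(u-\uT,v)+R_{st}(v),\label{eq:err-y}\\
(\nabla(p-\pT),\nabla w)+(cp-c_\T\pT,w)
&=(e,w)+R_{ad}(w).\label{eq:err-p}
\end{align}

\emph{Step 1} (state). Take $v=e$ in \eqref{eq:err-y}. Since $a$ is monotone,
\begin{equation}\label{eq:e}
\|\nabla e\|\lesssim\|u-\uT\|+\E_{st}.
\end{equation}

\emph{Step 2} (adjoint state). Define
\[
\chi:=\min\{|e|,1\},\qquad w:=(1-\chi)p-\pT,\qquad\gamma:=c-(1-\chi)c_\T.
\]
Both $\chi$ and $p$ belong to the algebra $H_0^1(\Omega)\cap L^\infty(\Omega)$,
and $|\nabla\chi|\le|\nabla e|$. Where $|e|\ge1$ we have $\gamma=c$. Elsewhere
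$|\yT|\le K+1$ and $\gamma=(c-c_\T)+|e|c_\T$. Hence
$|\gamma|\le2L_{K+1}|e|$ a.e., by (A.3) and \eqref{eq:K}. Since
$p-\pT=w+\chi p$ and $cp-c_\T\pT=c_\T w+\gamma p$, equation \eqref{eq:err-p} reads
\[
\|\nabla w\|^2+(c_\T w,w)=(e-\gamma p,w)+R_{ad}(w)-(\nabla(\chi p),\nabla w).
\]
As $c_\T\ge0$ and $|p|\le K$, it follows that
\begin{equation}\label{eq:p}
\|\nabla(p-\pT)\|\le\|\nabla w\|+\|\nabla(\chi p)\|
\lesssim\|e\|+\E_{ad}+\|\nabla(\chi p)\|.
\end{equation}
For the last term, use the product rule, test \eqref{eq:adjoint} with
$\chi^2p$, and recall that $c\ge0$:
\begin{equation}\label{eq:cacc}
\begin{aligned}
\|\nabla(\chi p)\|^2&=(\nabla p,\nabla(\chi^2p))+\|p\nabla\chi\|^2\\
&\le K\|y-y_\Omega\|\,\|\chi\|_4^2+K^2\|\nabla\chi\|^2\lesssim\|\nabla e\|^2.
\end{aligned}
\end{equation}
The lemma follows from \eqref{eq:e}, \eqref{eq:p}, and \eqref{eq:cacc}.
\end{proof}

\begin{theorem}[global reliability]\label{thm:main}
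Assume \textnormal{(A.1)--(A.3)}. Let $\bar u$ be a local solution of
\eqref{eq:cost}--\eqref{eq:box}, and let \eqref{eq:ssc} and \eqref{eq:lip} hold.
Let $(\yT,\pT,\uT)\in\V\times\V\times\Uad$ satisfy
\eqref{eq:dstate}--\eqref{eq:dadjoint}; in particular, $\uT$ may be any local
minimizer of the discrete problem. If
\begin{equation}\label{eq:close}
\|\bar p-\pT\|_\infty\le\min\{\nu\mu(2\CM)^{-1},\tau\},
\end{equation}
then
\begin{equation}\label{eq:main}
\|\nabla(\bar y-\yT)\|+\|\nabla(\bar p-\pT)\|+\|\bar u-\uT\|\lesssim\E_{ocp}.
\end{equation}
The constant depends only on the data, on $\mu$, and on shape regularity.
\end{theorem}

\begin{proof}
Lemma~\ref{lem:control} with $q=\pT$, followed by Lemma~\ref{lem:compare} with
$u=\tilde u$, gives
\[
\|\bar u-\uT\|\le\E_{ct}+\|\tilde u-\bar u\|
\le\E_{ct}+\frac2\mu\|p_{\tilde u}-\pT\|\lesssim\E_{ocp}.
\]
Lemma~\ref{lem:compare} with $u=\bar u$ now bounds the other two terms of
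\eqref{eq:main}.
\end{proof}

\begin{remark}[relation to the original statement]\label{rem:M}
In \cite[Theorem~9]{AFOQ}, condition \eqref{eq:close} is assumed with $\tau/2$
in place of $\tau$, which is more restrictive. There, $\mathsf M$ is only
required to bound the maximum norms of $v=\tilde u-\bar u$ and of the
intermediate point $\bar u+\theta v$. We used \eqref{eq:lip} once, with base
point $\bar u+\theta v$ and increment $-\theta v$. Theorem~\ref{thm:main} and its
proof therefore hold unchanged for that choice of $\mathsf M$, and the original
theorem follows in full.
\end{remark}

\begin{remark}[role of the cut--off]
If the constant is allowed to depend on $\|\yT\|_\infty$, one can take $\chi=0$
in Step~2 of Lemma~\ref{lem:compare} and omit \eqref{eq:cacc}. The cut--off
serves only to remove this dependence.
\end{remark}

\section{An extension}\label{sec:extension}

Since $q$ is free in Lemma~\ref{lem:control}, the maximum norm in
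\eqref{eq:close} can be avoided, at the price of a less explicit threshold.

\begin{corollary}[closeness in $L^2(\Omega)$]
There is $\varepsilon>0$, depending only on the data, $\mu$, $\delta$, and shape
regularity, such that Theorem~\ref{thm:main} remains true when \eqref{eq:close}
is replaced by $\|\bar p-\pT\|\le\varepsilon$.
\end{corollary}

\begin{proof}
Let $r:=\pT-\bar p$, $q:=\bar p+\max\{-\delta,\min\{r,\delta\}\}$, and
$u:=\Pi(-q/\nu)$. Then $\|\bar p-q\|_\infty\le\delta$ and
$|q-\pT|=\max\{|r|-\delta,0\}\le\delta^{-1/2}|r|^{3/2}$. Hence
\[
\sigma:=\|q-\pT\|\le\delta^{-1/2}\|r\|^{1/2}\|r\|_4
\lesssim(\varepsilon/\delta)^{1/2}\|\nabla r\|.
\]
Since $\Pi$ is $1$--Lipschitz, $\|u-\uT\|\le\E_{ct}+\sigma/\nu$.
Lemmas~\ref{lem:control} and~\ref{lem:compare} give
$\|u-\bar u\|\lesssim\|p_u-\pT\|+\sigma\lesssim\E_{ocp}+\sigma$, so that
$\|\bar u-\uT\|\lesssim\E_{ocp}+\sigma$. By Lemma~\ref{lem:compare} for the
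control $\bar u$, the left hand side of \eqref{eq:main} is at most
$C\E_{ocp}+C(\varepsilon/\delta)^{1/2}\|\nabla r\|$, with $C$ independent of
$\varepsilon$. For $\varepsilon:=\delta/(4C^2)$ the last term can be absorbed.
\end{proof}

\end{document}
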